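\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Mode}{\textup{Mode}(p_{ij},q_{ij})}

\begin{document}

\title{A Short Proof of Strong NP-Hardness for Scheduling\\ with Operational Modes and Tail Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A single machine processes jobs without idle time. For each job, a choice of mode fixes both its processing time and a subsequent tail that needs no machine. Chen, van der Gaast and Zhang proved that four objectives are strongly NP-hard when the number of modes is unrestricted: minimizing the makespan, the range of completion times or the total weighted completion time, and maximizing the earliest completion time. We give a simpler proof by squaring the time axis. One instance and one telescoping sum handle the three unweighted objectives together, and completing a square handles the fourth. No sequencing rule is needed. The proof also shows that, with unrestricted modes, it is strongly NP-hard to decide whether all jobs can complete simultaneously. A piecewise linear version of the argument shows that all four objectives remain strongly NP-hard with at most two modes per job.

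\smallskip\noindent
\textbf{Keywords:} scheduling, operational mode, tail time, strong NP-hardness, 3-Partition
\end{abstract}

\section{Introduction}\label{sec:intro}

A printed liquid crystal cell or a cast concrete part is not finished when it leaves the machine. It must still mature, and the production settings affect both its time on the machine and the wait that follows. With these applications in mind, \citet{CGZ} introduced a single-machine model in which every job offers several modes, each a pair consisting of a processing time and a tail time. A schedule selects the modes and orders the jobs.

Their main result is that, with an unrestricted number of modes, the model is strongly NP-hard for the makespan $C_{\max}$, the earliest completion time $C_{\min}$, the range $D_{\max}$ and the total weighted completion time $\sum w_jC_j$ \citep[Theorems 5--7 and Corollary 2]{CGZ}. Their proof uses three reductions from \textsc{3-Partition}, each with its own analysis, and a further reduction for the range.

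The contribution of this paper is a shorter proof of that entire result. We view \textsc{3-Partition} as the task of tiling a segment by intervals, and we represent an interval $[a,b]$ by a mode with processing time $b^2-a^2$. Taking square roots of the start and end times of a schedule that meets the target then recovers the tiling. As a separate extension, we prove strong NP-hardness of the four problems with at most two modes per job, a case that \citet{CGZ} classify only as at least weakly NP-hard. Their results for a prescribed job sequence are not revisited.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the new proof. Section~\ref{sec:two} treats two modes, and Section~\ref{sec:conclusion} concludes.

\section{Literature review}\label{sec:lit}

We write problems in the three-field notation of \citet{Graham}.

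\subsection{Scheduling with delivery times}

With one mode per job, a tail is a classical delivery time. Sorting by non-increasing tails minimizes the makespan \citep{Jackson}, and the ratio rule of \citet{Smith} minimizes the total weighted completion time. \citet[Lemma 3]{CGZ} show that sorting by non-increasing sums of processing time and tail maximizes the earliest completion time.

\subsection{Scheduling with controllable processing times}

Under the objective $\sum w_jC_j$, the weighted tail of a job acts as a price for its mode. The model is then one of discretely controllable processing times, and its unweighted case is polynomially solvable \citep{CLT}. \citet{CGZ} attribute the NP-hardness of the weighted case with two modes to \citet{Cao}. For continuous compression, \citet{Wan} proved that minimizing weighted flow time plus compression cost is NP-hard.

\subsection{Connection to the present work}

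The only earlier proof of the main result known to us is that of \citet{CGZ}. It first applies one of the three sorting rules above to arrange the jobs in blocks of equal mode, and then studies the block loads. For $C_{\max}$, it combines prefix inequalities with specially chosen multipliers. For $C_{\min}$, it adds an anchor job to each block and sums by parts. For $\sum w_jC_j$, it expands the cost of every block and identifies a quadratic form with matrix $(\min(i,k))$. Section~\ref{sec:main} needs none of these steps, because its identities hold for every schedule as given.

Several ingredients of our constructions do come from \citet{CGZ}. A mode meant for a later position takes more time per unit of item size. An empty job forces enough total processing for $C_{\min}$. Weights are proportional to item sizes, with tails chosen to leave a sum of squares. The quadratic change of time, and the direct verification it permits, are what we add.

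In Section~\ref{sec:two} we also reuse their long job for passing from $C_{\max}$ to $D_{\max}$. The packing problem used there is an exact form of graph balancing, whose hardness is well known \citep{EKS}; we include a routine reduction for completeness. Reading weighted completion time as an area, as we do in that section, goes back to \citet{EEI}.

\section{Problem description and preliminaries}\label{sec:prelim}

\subsection{Problem definition}

Each job $j$ has a list of modes $(p_{ij},q_{ij})\in\mathbb Z_{\ge0}^2$, and $\delta$ is the greatest length of such a list. For the weighted objective, job $j$ also has a positive integer weight $w_j$. A \emph{schedule} selects one mode $(p_j,q_j)$ for each job and processes the jobs in some order, starting at time zero and without idle time. If job $j$ starts at time $S_j$, it leaves the machine at $S_j+p_j$ and completes at
\[
C_j=S_j+p_j+q_j .
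\]
Put $C_{\max}=\max_jC_j$, $C_{\min}=\min_jC_j$ and $D_{\max}=C_{\max}-C_{\min}$. The problem with objective $\gamma$ is denoted by $1|\Mode|\gamma$. We maximize $C_{\min}$ and minimize the other objectives. Table~\ref{tbl:results} lists the results.

\begin{table}[ht]
\centering
\caption{Summary of Main Results}\label{tbl:results}
\medskip\small
\begin{tabular}{llll}
\toprule
Objective & $\delta$ & Status in \citet{CGZ} & This paper\\
\midrule
$C_{\max}$, $C_{\min}$, $D_{\max}$ & unrestricted & Strongly NP-hard & New proof (Theorem~\ref{thm:three})\\
$\sum w_jC_j$ & unrestricted & Strongly NP-hard & New proof (Theorem~\ref{thm:weighted})\\
All four & $2$ & NP-hard & Strongly NP-hard (Theorem~\ref{thm:two})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminary lemma on tilings}\label{sec:tilings}

In \textsc{3-Partition} we are given positive integers $B,s_1,\dots,s_{3n}$ with $B/4<s_j<B/2$ and $\sum_js_j=nB$. The question is whether the items $1,\dots,3n$ split into $n$ triples, each of total size $B$. The problem is NP-complete even when its numbers are written in unary \citep{GJ}.

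Put $L=nB$ and cut $[0,L]$ into $n$ \emph{bins} of length $B$. A \emph{slot} of item $j$ is an interval $[a,b]$ of length $s_j$ that has integer endpoints and lies within one bin. A \emph{tiling} is a choice of one slot per item such that the chosen slots have disjoint interiors. Since their lengths sum to $L$, these slots cover $[0,L]$.

\begin{lemma}\label{lem:tiling}
The \textsc{3-Partition} instance has a solution if and only if a tiling exists.
\end{lemma}

\begin{proof}
Given a solution, lay the $k$th triple end to end in the $k$th bin. Given a tiling, the items in each bin have total size $B$, and $B/4<s_j<B/2$ forces there to be three of them.
\end{proof}

\section{Strongly NP-hard problems}\label{sec:main}

Both reductions in this section start from the instance of Section~\ref{sec:tilings}. They create one job for each item and one mode for each of its slots. A job has at most $L$ modes, and all processing times, tails and weights are integers in $[0,L^2]$. Both reductions therefore take polynomial time with input and output in unary, as strong NP-hardness requires.

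\subsection{Problems $1|\Mode|\gamma$ for $\gamma\in\{C_{\max},C_{\min},D_{\max}\}$}

The same instance serves for all three objectives.

\begin{theorem}\label{thm:three}
With $\delta$ unrestricted, $1|\Mode|\gamma$ is strongly NP-hard for each $\gamma\in\{C_{\max},C_{\min},D_{\max}\}$. So is deciding whether some schedule has $D_{\max}=0$.
\end{theorem}

\begin{proof}
For each slot $[a,b]$ of item $j$, give job $j$ the mode
\[
(p,q)=(b^2-a^2,\ L^2-b^2).
\]
Add a job $0$ whose only mode is $(0,0)$.

Given a tiling, use the corresponding modes and process the jobs from left to right, with job $0$ last. The job with slot $[a,b]$ occupies the machine during $[a^2,b^2]$, so every job completes at $L^2$. Thus $C_{\max}=C_{\min}=L^2$ and $D_{\max}=0$.

Conversely, we show that a schedule with $C_{\max}\le L^2$ or $C_{\min}\ge L^2$ yields a tiling. A schedule with $D_{\max}=0$ satisfies one of these conditions, so by Lemma~\ref{lem:tiling} this proves the theorem.

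For $j\ge1$, let $[a_j,b_j]$ be the selected slot, and write the interval during which job $j$ occupies the machine as $[x_j^2,y_j^2]$, with real $0\le x_j<y_j$. The intervals $[x_j,y_j]$ lie end to end and cover $[0,\sqrt P]$, where $P$ is the total processing time. From $y_j^2-x_j^2=b_j^2-a_j^2$ we get
\[
C_j-L^2=y_j^2-b_j^2=x_j^2-a_j^2
\qquad\text{and}\qquad
y_j-x_j=s_j\,\frac{a_j+b_j}{x_j+y_j}.
\]
Hence $C_j\le L^2$ gives $x_j\le a_j$ and $y_j\le b_j$, and so $y_j-x_j\ge s_j$. Likewise, $C_j\ge L^2$ gives $y_j-x_j\le s_j$. In both cases, $y_j-x_j=s_j$ only if $[x_j,y_j]=[a_j,b_j]$.

If $C_{\max}\le L^2$, then $P\le L^2$ and
\begin{equation}\label{eq:chain}
L=\sum_{j\ge1}s_j\ \le\ \sum_{j\ge1}(y_j-x_j)=\sqrt P\ \le\ L .
\end{equation}
If $C_{\min}\ge L^2$, then $P\ge C_0\ge L^2$, and \eqref{eq:chain} holds with both inequalities reversed. Either way, equality holds term by term. The selected slots are therefore the intervals $[x_j,y_j]$, and they form a tiling.
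\end{proof}

An algorithm with a multiplicative guarantee must return a schedule of value zero whenever one exists. This gives the following consequence.

\begin{corollary}\label{cor:approx}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $1|\Mode|D_{\max}$ with unrestricted $\delta$ within any finite ratio.
\end{corollary}

\subsection{Problem $1|\Mode|\sum w_jC_j$}

We keep the processing times and change the tails. The objective then measures the squared distance between each selected slot and the position of its item in the sequence.

\begin{theorem}\label{thm:weighted}
With $\delta$ unrestricted, $1|\Mode|\sum w_jC_j$ is strongly NP-hard.
\end{theorem}

\begin{proof}
Give job $j$ the weight $w_j=s_j$ and, for each of its slots $[a,b]$, the mode
\[
(p,q)=\bigl(b^2-a^2,\ (L-a)^2\bigr).
\]
In any schedule, let $[a_j,b_j]$ be the slot selected for job $j$, and let $z_j$ be the total weight of the jobs before it. The intervals $[z_j,z_j+s_j]$ lie end to end and cover $[0,L]$. The processing time $p_j$ counts toward the completion times of job $j$ and all later jobs, whose total weight is $L-z_j$. Thus
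\begin{equation}\label{eq:exchange}
\sum_jw_jC_j=\sum_j\bigl(p_j(L-z_j)+s_jq_j\bigr).
\end{equation}
Substituting $p_j=s_j(2a_j+s_j)$ and $q_j=(L-a_j)^2$, and completing the square, gives
\[
\sum_jw_jC_j=\sum_js_j\bigl((a_j-z_j)^2+L^2+Ls_j-z_j(z_j+s_j)\bigr).
\]
Now $3s_jz_j(z_j+s_j)=(z_j+s_j)^3-z_j^3-s_j^3$, and the differences $(z_j+s_j)^3-z_j^3$ telescope to $L^3$. Therefore
\[
\sum_jw_jC_j=K+\sum_js_j(a_j-z_j)^2,
\qquad\text{where}\quad
K=\frac23L^3+L\sum_js_j^2+\frac13\sum_js_j^3 .
\]
The constant $K$ does not depend on the schedule. The objective is at most $K$ exactly when $a_j=z_j$ for all $j$, that is, when the selected slots form a tiling and are processed from left to right. Lemma~\ref{lem:tiling} completes the proof.
\end{proof}

\section{Strongly NP-hard problems with two modes}\label{sec:two}

The proof of the main result is complete. We now extend it by replacing $t^2$ with its linear interpolation between the bin endpoints. All slots of an item in one bin then have the same processing time, so one mode per bin suffices, as in the constructions of \citet{CGZ}. To reach $\delta=2$, we allow each item only two bins.

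\subsection{Tilings with two admissible bins}

In \textsc{Two-Choice Tiling}, a segment $[0,L]$ is cut at integer points into bins of possibly different lengths. The items have positive integer sizes $s_j$ that sum to $L$. Item $j$ has two \emph{admissible} bins, each of length at least $s_j$, and its slots must lie in one of them. The question is whether a tiling exists. Equivalently, it is whether the items can be assigned to admissible bins so that every bin is filled exactly.

\begin{lemma}\label{lem:two}
\textsc{Two-Choice Tiling} is NP-hard even if all item sizes belong to $\{1,3\}$.
\end{lemma}

\begin{proof}
In \textsc{Exact Cover by 3-Sets}, we are given $m$ triples from a set $U$ of $3r$ elements and ask whether some of them partition $U$. This problem is NP-complete \citep{GJ}. We may assume $m>r$, since the other cases are trivial.

Create a bin of length $1$ for each element, a bin of length $3$ for each triple, and a spare bin of length $3(m-r)$. For each triple $T$, create a large item of size $3$, admissible in bin $T$ and in the spare bin. For each $e\in T$, create a unit item, admissible in bins $T$ and $e$. The item sizes and the bin lengths both sum to $6m$.

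Bin $T$ is filled exactly if and only if it holds either just its large item or just its three unit items. Call $T$ \emph{chosen} in the first case; its unit items then lie in the bins of its elements. The element bins are thus filled exactly if and only if the chosen triples partition $U$. In that event, the large items of the other $m-r$ triples fill the spare bin.
\end{proof}

\subsection{Problems $1|\Mode,\delta=2|\gamma$}

\begin{theorem}\label{thm:two}
The problem $1|\Mode,\delta=2|\gamma$ is strongly NP-hard for each $\gamma\in\{C_{\max},C_{\min},D_{\max},\sum w_jC_j\}$.
\end{theorem}

\begin{proof}
Take an instance from Lemma~\ref{lem:two} and double all sizes and lengths, so that every $s_j$ is even. For each admissible bin $[u,v]$ of item $j$, give job $j$ a mode with processing time
\[
p=(u+v)s_j\le v^2-u^2 .
\]
The tails are specified below for each objective. All job data will be nonnegative integers of order $O(L^2)$, and $L$ is at most six times the number of items. It therefore suffices to show that each target below is attainable exactly when a tiling exists.

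Let $\varphi$ be the continuous function with $\varphi(0)=0$ that has slope $u+v$ on each bin $[u,v]$ and slope $2L$ beyond $L$. These slopes increase strictly from left to right, and $\varphi(t)=t^2$ at every bin endpoint. A tiling defines a schedule: process the jobs from left to right, each in the mode of its bin. In this schedule, the job with slot $[a,b]\subseteq[u,v]$ occupies the machine during $[\varphi(a),\varphi(b)]\subseteq[u^2,v^2]$.

In an arbitrary schedule, let $[u_j,v_j]$ be the bin selected for job $j$, and write its processing interval as $[\varphi(x_j),\varphi(y_j)]$. The mean slope of $\varphi$ on $[x_j,y_j]$ is $(u_j+v_j)s_j/(y_j-x_j)$. Comparing it with the slope $u_j+v_j$ on the selected bin shows:
\begin{itemize}
\item[(a)] if $y_j\le v_j$, then $y_j-x_j\ge s_j$, with equality only if $x_j\ge u_j$;
\item[(b)] if $x_j\ge u_j$, then $y_j-x_j\le s_j$, with equality only if $y_j\le v_j$.
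\end{itemize}
As before, $P$ denotes the total processing time.

\medskip\noindent\emph{Objective $C_{\max}$.}
Use the tails $q=L^2-v^2$, so that $C_j\le L^2$ if and only if $y_j\le v_j$. The schedule of a tiling has $C_{\max}\le L^2$. Conversely, if $C_{\max}\le L^2$, then (a) gives \eqref{eq:chain} with $\varphi^{-1}(P)$ in place of $\sqrt P$. Equality thus holds in (a) for every $j$, and the intervals $[x_j,y_j]$ form a tiling.

\medskip\noindent\emph{Objective $C_{\min}$.}
Use the tails $q=L^2-u^2-p$, so that $C_j\ge L^2$ if and only if $x_j\ge u_j$. Add a job whose only mode is $(0,0)$. The schedule of a tiling, followed by this job, has $C_{\min}\ge L^2$. Conversely, if $C_{\min}\ge L^2$, the added job forces $P\ge L^2$, and (b) gives the same chain with its inequalities reversed. Again the intervals $[x_j,y_j]$ form a tiling.

\medskip\noindent\emph{Objective $D_{\max}$.}
In the $C_{\max}$ instance, every mode has $p+q\le L^2$. Add to that instance a job whose only mode is $(2L^2+1,0)$. If the added job is not first, then the first job completes by $L^2$, and so $D_{\max}>L^2$. If it is first, then $D_{\max}$ equals the makespan of the schedule obtained by deleting it. Hence $D_{\max}\le L^2$ is attainable exactly when a tiling exists.

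\medskip\noindent\emph{Objective $\sum w_jC_j$.}
Use the weights $w_j=s_j$ and the tails $q=L^2+(L-u)(L-v)-p/2$, with no added job. Define $z_j$ as in the proof of Theorem~\ref{thm:weighted}. Then \eqref{eq:exchange} gives
\begin{align*}
\sum_jw_jC_j
&=\sum_j\int_{z_j}^{z_j+s_j}\bigl((u_j+v_j)(L-t)+L^2+(L-u_j)(L-v_j)\bigr)\,dt\\
&=\int_0^L(2L^2-t^2)\,dt+\sum_j\int_{z_j}^{z_j+s_j}(t-u_j)(t-v_j)\,dt .
\end{align*}
If $t\in[0,L]$ is not a bin endpoint, then $(t-u)(t-v)$ is negative for the bin $[u,v]$ containing $t$ and positive for every other bin. Consequently,
\[
\sum_jw_jC_j\ \ge\ \frac53L^3+\sum_{\text{bins }[u,v]}\int_u^v(t-u)(t-v)\,dt
\ =\ \frac53L^3-\frac16\sum_{\text{bins }[u,v]}(v-u)^3 .
\]
Equality holds if and only if $[z_j,z_j+s_j]\subseteq[u_j,v_j]$ for all $j$. This bound is therefore attained exactly when a tiling exists.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

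After the time axis is squared, the strong NP-hardness results of \citet{CGZ} follow from a telescoping sum and a completed square. The piecewise linear version rules out pseudo-polynomial algorithms for all four objectives even with two modes per job, unless $\mathrm P=\mathrm{NP}$.

Two questions are not answered by these reductions:
\begin{itemize}
\item Corollary~\ref{cor:approx} uses an unrestricted number of modes. How well can $D_{\max}$ be approximated when $\delta=2$?
\item For $C_{\max}$, $C_{\min}$ and $\sum w_jC_j$, the proofs establish no constant relative gap. What approximation ratios are achievable for these objectives?
\end{itemize}

\end{document}
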